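# ON THE NUMBER OF STATES NEEDED TO REALIZE GRAPHICAL AND GAUSSIAN INDEPENDENCY MODELS

Claude

*Autonomous unpublished manuscript*

A distribution is *perfectly Markovian* with respect to a graph if it satisfies exactly the independency statements represented in the graph. For a chain graph, a strictly positive distribution of this kind exists on any prescribed finite domains with at least two states. We study the same problem for hybrid graphs with directed cycles. Two states still suffice if no strong component contains both a line and an arrow, in particular for all directed graphs. Sixteen states suffice for every hybrid graph. However, a reciprocal graph with twenty nodes has no strictly positive binary perfectly Markovian distribution.

If the dotted lines of Lauritzen and Sadeghi are also admitted, no fixed number of states suffices for strictly positive distributions, even for trees. Finally, we construct a regular Gaussian distribution whose independency model is not induced by any distribution with finite domains, strictly positive or not.

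*Key words and phrases.* Chain graph, reciprocal graph, conditional independence, completeness, prescribed domain, Gaussian distribution.

## 1. Introduction

A graphical criterion for conditional independence is justified when some distribution satisfies the statements it displays and no others. Geiger and Pearl [5] obtained such distributions for undirected graphs by combining many counterexamples into one product. Studený and Bouckaert [16] did the same for chain graphs (CGs). The product may have a very large domain, whereas in applications the domains are given in advance.

Two of the questions closing [16] arise from this. The first asks whether the domains can be prescribed, and in particular whether two states are enough. The second is the conjecture that completeness extends to Koster's reciprocal graphs [6] and to general hybrid graphs, where directed cycles are allowed. Meek [10] had answered the first question for acyclic directed graphs, and Peña [11] later answered it for CGs. For directed graphs with cycles, Spirtes [13] proved completeness in linear models. Discrete models on such graphs are studied in [3, 4].

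We consider the two questions together. Strictly positive perfectly Markovian distributions exist for all hybrid graphs, with sixteen states per variable regardless of the size of the graph. Two states are enough when no strong component contains both a line and an arrow. Without that restriction two states can fail, so the theorem on prescribed domains does not extend to reciprocal graphs. In the larger class of graphs introduced in [8], the number of states required by strictly positive distributions is unbounded.

The last lower bound comes from the boundedness of likelihood ratios on a finite domain. Gaussian distributions are not subject to this constraint, and we use it to separate the two frameworks. Their relation is among the open problems of [15, Chapter 9], and Gaussian models over four variables are described in [9, 12]. We exhibit a regular Gaussian independency model that no distribution with finite domains induces, even if zero probabilities are allowed. We know of no earlier example.

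Section 2 fixes the terminology. Sections 3 and 4 contain the constructions with two and sixteen states. Sections 5 and 6 give the lower bounds for graphs, and Section 7 gives the Gaussian example. The theorems are collected in the Conclusions (Section 8).

## 2. Preliminaries

CONVENTION 1. Juxtaposition of sets denotes their union, and a singleton is identified with its element. In formulas for probabilities, a variable and its state may share a symbol.

### 2.1. *Independency models*

Let $N$ be a finite set of variables. A *discrete* distribution over $N$ is a probability distribution on a product of finite sets $\mathbf X_v$, $v\in N$. For disjoint $X,Y,Z\subset N$, a distribution *satisfies* $\langle X,Y|Z\rangle$ if $X$ and $Y$ are conditionally independent given $Z$. The triplets it satisfies form its *induced independency model*.

We use two standard facts about an undirected graph $H$ [7, Proposition 3.8 and Theorem 3.9].

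- If a distribution is a product of functions on complete sets of $H$, it satisfies $\langle X,Y|Z\rangle$ whenever $Z$ separates $X$ from $Y$ in $H$.
- If a strictly positive discrete distribution satisfies the *pairwise statements* $\langle u,v|N\setminus uv\rangle$ for all nonadjacent $u,v$, it is such a product. This is the Hammersley–Clifford theorem.

A centred *regular Gaussian* distribution has density proportional to $e^{-Q/2}$, with $Q$ a positive definite quadratic form. Its marginals are obtained by minimizing $Q$ over the omitted variables. It satisfies $\langle X,Y|N\setminus XY\rangle$ iff $Q$ has no cross term between $X$ and $Y$.

LEMMA 2.1. *A model induced by a strictly positive discrete distribution is also induced by a strictly positive distribution on any finite domains that are at least as large.*

PROOF. Split each old state of $v$ into new states, with positive weights summing to one. Multiply the old distribution by the weights of all coordinates. Every marginal has the same form, and the weights cancel from the equations defining conditional independence. □

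### 2.2. *Graphical concepts*

A *hybrid graph* $G$ over $N$ has lines $u-v$ and arrows $u\to v$ between distinct nodes. Two nodes may be joined by edges of different kinds.

A route is *descending* if it follows lines and follows arrows forwards. The set $\mathrm{an}(X)$ consists of the nodes with a descending route to $X$, including $X$ itself. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. A *directed cycle* is a descending cycle containing an arrow, and a CG is a hybrid graph without directed cycles.

The *connectivity components* are the components of the graph formed by the lines. For such a component $T$, let $\mathrm{pa}(T)$ be the set of tails of arrows with head in $T$. The graph is *reciprocal* if $\mathrm{pa}(T)\cap T=\varnothing$ for all $T$. The *strong components* are the classes of nodes that are ancestors of one another. They can be ordered so that all arrows between them point forwards.

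The *moral graph* $M_G(A)$ of an ancestral set $A$ is obtained from the subgraph on $A$ by ignoring directions and making $\mathrm{pa}(T)$ complete for every connectivity component $T\subset A$. A triplet $\langle X,Y|Z\rangle$ is *represented* in $G$ if $Z$ separates $X$ from $Y$ in $M_G(\mathrm{an}(XYZ))$. This is the usual criterion for CGs, directed graphs and reciprocal graphs.

A distribution is *Markovian* if it satisfies all represented triplets, and *perfectly Markovian* if it satisfies no others.

### 2.3. *Counterexamples for chain graphs*

We need one result of [16]. It combines Consequence 4.1, Summary 5.1(g) and Lemma 5.9 of that paper, as in the proof of its Consequence 5.2. We code the two states as $\pm1$.

LEMMA 2.2 [16]. *Suppose a triplet $t$ is not represented in a CG. Then the CG has a subgraph $H$ over the same nodes with the following properties.*

(i) *At most two arrows enter each connectivity component of $H$.*

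(ii) *Assign nonzero numbers $\gamma_{uv}\in(-1,1)$ to the edges of $H$. For each connectivity component $T$, take the conditional distribution of $s_T$ given $s_{\mathrm{pa}(T)}$ proportional to $\prod(1+\gamma_{uv}s_us_v)$, the product being over the lines in $T$ and the arrows into $T$. Then the product of these conditional distributions does not satisfy $t$.*

## 3. Two states

Call a hybrid graph *unmixed* if no strong component contains both a line and an arrow. All CGs and all directed graphs are unmixed. Throughout this section $G$ is unmixed.

### 3.1. *A family of Markovian distributions*

Give every edge a real parameter $\lambda_{uv}$. For $s\in\{-1,1\}^N$, define a kernel for each connectivity component. For a singleton $\{v\}$ put

$$K_{\{v\}}(s)=\tfrac12\Big(1+s_v\sum_{u\to v}\lambda_{uv}s_u\Big),\qquad \sum_{u\to v}|\lambda_{uv}|<1. \tag{3.1}$$

For a larger component $T$, let $K_T$ be the conditional distribution from Lemma 2.2(ii), with parameters $\lambda_{uv}\in(-1,1)$ that may now vanish. The admissible parameters form an open convex set $\Lambda$. Let $P_\lambda$ be the strictly positive distribution proportional to $\prod_TK_T$.

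LEMMA 3.1. *Every $P_\lambda$ is Markovian with respect to $G$.*

PROOF. We first show that, for a strong component $S$, the sum of $\prod_{T\subset S}K_T$ over $s_S$ does not depend on the other variables.

If $S$ contains a line, it is a single connectivity component with no arrow inside it, and the sum is $1$. Otherwise all its connectivity components are singletons. Since $s_v^2=1$,

$$\prod_{v\in S}K_{\{v\}}=2^{-|S|}\Big(\prod_{v\in S}s_v\Big)\,R(s),\qquad R(s)=\prod_{v\in S}\Big(s_v+\sum_{u\to v}\lambda_{uv}s_u\Big).$$

Regard $R$ as a formal homogeneous polynomial of degree $|S|$. A monomial of $R$ survives the summation only if every $s_v$, $v\in S$, has an odd exponent in it. The only such monomial is $\prod_{v\in S}s_v$. The sum is therefore its coefficient, which is a constant.

Now let $A$ be ancestral, and sum out the strong components outside $A$ in reverse order. The marginal on $A$ is proportional to $\prod_{T\subset A}K_T$. Each $K_T$ is a product of functions on complete sets of $M_G(A)$, which proves the lemma. □

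The degree count is a simple case of the coefficient extraction behind the Combinatorial Nullstellensatz [1].

EXAMPLE 3.1. If $S$ is a directed cycle with parameters $\lambda_1,\dots,\lambda_m$, the sum is $1+\lambda_1\cdots\lambda_m$, whatever arrows enter $S$ from outside.

### 3.2. *Perfectness*

The idea of passing to an acyclic subgraph is taken from [13].

LEMMA 3.2. *If $\langle X,Y|Z\rangle$ is not represented in $G$, then it is not represented in some subgraph over $N$ that is a CG.*

PROOF. Take a subgraph $G'$ with as few edges as possible in which the triplet is not represented. Let $A=\mathrm{an}(XYZ)$, computed in $G'$. By minimality every arrow has its head in $A$. Also, no arrow has its tail in $Z$: deleting such an arrow preserves $A$ and all moral edges between nodes outside $Z$.

Suppose $G'$ has a directed cycle $\Gamma$. Then $\Gamma\subset A$. Since $G$ is unmixed, no node of $\Gamma$ is incident to a line. Hence $\Gamma$ consists of arrows and avoids $Z$.

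Choose $w\in\Gamma$ with a descending path to $XYZ$ that meets $\Gamma$ only in $w$. Delete the arrow $w\to w'$ of $\Gamma$. Every node of $\Gamma$ still reaches $w$, so $A$ is unchanged.

The only moral edges that can be lost join $w$ to $w'$ or to another parent of $w'$. The rest of $\Gamma$ joins $w$ to $w'$ outside $Z$, and $w'$ remains adjacent to its other parents. Thus $X$ and $Y$ are still not separated, contrary to minimality. □

CONSEQUENCE 3.1. *For almost every $\lambda\in\Lambda$, the distribution $P_\lambda$ is perfectly Markovian with respect to $G$.*

PROOF. Let $t$ be a triplet that is not represented. Lemmas 3.2 and 2.2 give a subgraph $H$ and a distribution violating $t$. We check that this distribution belongs to our family.

On a nonsingleton connectivity component of $G$, put $\lambda=\gamma$ on the edges of $H$ and $\lambda=0$ on the other edges. A singleton component $\{v\}$ has at most two parents $u,w$ in $H$. Its conditional distribution is

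$$\tfrac12\Big(1+s_v\,\frac{\alpha s_u+\beta s_w}{1+\alpha\beta s_us_w}\Big),$$

with parameter zero for an absent parent. The fraction is an odd function on $\{-1,1\}^2$, so it is linear. The kernel is strictly positive, so it has the form (3.1).

We finish by the argument of Meek [10]. The distribution $P_\lambda$ satisfies $t$ iff certain rational functions of $\lambda$ vanish. They have no poles in $\Lambda$, and one of them is not identically zero. Hence $P_\lambda$ satisfies $t$ only on a null set. There are finitely many triplets, and Lemma 3.1 handles the represented ones. □

## 4. Sixteen states

Let $G$ now be an arbitrary hybrid graph. Unrolling feedback into successive rounds is a familiar device. We show that four copies of each node reproduce the independency model exactly.

### 4.1. *The unfolded graph*

In each strong component $S$ choose a root $r_S$, and make two further choices.

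- Order the connectivity components in $S$ so that the one containing $r_S$ is last and each of the others has an arrow into a later one. Ordering them by decreasing number of arrows needed to reach $r_S$ achieves this.
- Choose a spanning tree of descending paths from $r_S$ inside $S$. Write $\pi(v)$ for the predecessor of $v\ne r_S$ in this tree.

The graph $G^*$ has nodes $v^1,v^2,v^3,v^4$ for $v\in N$, and the following edges.

1. For each line $u-v$, the lines $u^2-v^2$ and $u^3-v^3$.
2. For each arrow $u\to v$, the arrows $u^1\to v^2$, $u^1\to v^3$ and $u^2\to v^3$.
3. For each arrow $u\to v$ inside a strong component that leads to a later connectivity component, the arrow $u^3\to v^3$.
4. For each arrow $u\to v$ between different strong components, the arrow $u^4\to v^3$.
5. The arrows $r_S^3\to r_S^4$ and $\pi(v)^4\to v^4$.

This is a CG. A chain for it starts with all first copies, followed by all second copies. The strong components then follow in order. Each contributes its third copies, in the chosen order of connectivity components, and then its fourth copies, in order of depth in the tree.

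For $X\subset N$, let $X^*$ be the set of all copies of nodes in $X$.

### 4.2. *Equality of the models*

LEMMA 4.1. *A triplet $\langle X,Y|Z\rangle$ is represented in $G$ iff $\langle X^*,Y^*|Z^*\rangle$ is represented in $G^*$.*

PROOF. Put $A=\mathrm{an}_G(XYZ)$ and $B=\mathrm{an}_{G^*}(X^*Y^*Z^*)$.

Erasing superscripts sends descending routes to descending routes, so it sends $B$ into $A$. The only connectivity components of $G^*$ that can have several parents are the second and third copies $T^2,T^3$ of connectivity components $T$ of $G$. Their parents are copies of nodes in $\mathrm{pa}(T)$. Hence every edge of $M_{G^*}(B)$ is sent to an edge of $M_G(A)$ or to a single node. A path from $X^*$ to $Y^*$ avoiding $Z^*$ therefore gives a route from $X$ to $Y$ avoiding $Z$.

For the converse, we first show that $v^3\in B$ for every $v\in A$. Let $S$ be the strong component of $v$. By items 1, 3 and 5, the node $v^3$ is an ancestor of $r_S^3$, and thus of all fourth copies of nodes in $S$. If $S$ meets $XYZ$, we are done. Otherwise an arrow leads from $S$ to a later strong component in $A$. Item 4 and backward induction complete the argument.

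Next, $v^2\in B$ for every $v\in A$. Indeed, the connectivity component of $v$ either meets $XYZ$ or has an arrow into $A$, and in the latter case item 2 applies.

Every edge of $M_G(A)$ can now be lifted to $M_{G^*}(B)$.

- A line $u-v$ lifts to $u^2-v^2$.
- If $u,w\in\mathrm{pa}(T)$ with $T\subset A$, then $u^2$ and $w^2$ are both parents of $T^3\subset B$, so they are adjacent.
- For an arrow $u\to v$ with $v\in T\subset A$, both $u^1$ and $u^2$ are parents of $T^3$. The arrow lifts to the path $u^2,u^1,v^2$.

Thus a path from $X$ to $Y$ avoiding $Z$ lifts to a route from $X^*$ to $Y^*$ avoiding $Z^*$. □

CONSEQUENCE 4.1. *Every hybrid graph has a strictly positive perfectly Markovian distribution with sixteen states per node.*

PROOF. Apply Consequence 3.1 to $G^*$ and regard the four binary copies of $v$ as one variable. □

## 5. A reciprocal graph for which two states fail

Let $G_0$ have nodes $a_l,b_l,c_l,d_l,e_l$ for $l\in\mathbb Z_4$, and edges

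$$c_{l-1}\to c_l,\qquad a_l\to d_l-c_l,\qquad b_l\to e_l-c_l .$$

It is a reciprocal graph with twenty nodes and one directed cycle. The maximal complete sets of $M_{G_0}(N)$ are

$$c_{l-1}c_l,\quad a_ld_l,\quad d_lc_l,\quad b_le_l,\quad e_lc_l,\quad c_{l-1}a_lb_l .$$

LEMMA 5.1. *No strictly positive discrete distribution in which all four variables $c_l$ are binary is perfectly Markovian with respect to $G_0$.*

PROOF. Suppose that $P$ is such a distribution, with $c_l\in\{0,1\}$. Apply the Hammersley–Clifford theorem and sum out all $d_l,e_l$. With positive factors, this gives

$$P(a,b,c)=\prod_l\varphi_l(c_{l-1},a_l,b_l)\,U_l(c_{l-1},c_l)\,g_l(c_l,a_l)\,h_l(c_l,b_l).$$

By perfectness, each of the pairs $(c_{l-1},c_l)$, $(a_l,c_l)$, $(b_l,c_l)$ is dependent given the remaining variables of this marginal. Hence the $2\times2$ matrix $U_l$ is invertible, and the ratios $g_l(1,\cdot)/g_l(0,\cdot)$ and $h_l(1,\cdot)/h_l(0,\cdot)$ are nonconstant. The product $t_l(a_l,b_l)$ of these two ratios therefore takes at least three values.

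View the $l$th factor as an invertible matrix indexed by $c_{l-1},c_l$:

$$M_l(a_l,b_l)=D_l(a_l,b_l)\,U_l\,\mathrm{diag}\big(1,t_l(a_l,b_l)\big),$$

where $D_l$ is diagonal with positive diagonal entries. Then

$$P(a,b)=\mathrm{tr}\,(M_1M_2M_3M_0).$$

Let $\mathcal A$ be the linear span of all values of $M_1M_2$, and $\mathcal B$ that of all values of $M_3M_0$. The triplet $\langle a_1b_1a_2b_2,\,a_3b_3a_0b_0|\varnothing\rangle$ is represented. So the form $\mathrm{tr}(AB)$ has rank one on $\mathcal A\times\mathcal B$. This form is nondegenerate on the four-dimensional space of matrices, whence

$$\dim\mathcal A+\dim\mathcal B\le5. \tag{5.1}$$

We contradict (5.1) by proving $\dim\mathcal A\ge3$; the same proof applies to $\mathcal B$.

Let $\mathcal V_l$ be the span of the values of $M_l$. If $\mathcal V_1$ or $\mathcal V_2$ has dimension at least three, the claim follows by invertibility. So suppose that both have dimension at most two. Fix $l\in\{1,2\}$ and write $U=U_l$.

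Every value of $M_l$ is a zero of the quadratic form

$$q(M)=\frac{M_{00}M_{11}}{U_{00}U_{11}}-\frac{M_{01}M_{10}}{U_{01}U_{10}} .$$

Values with different $t_l$ are not proportional. Thus $\mathcal V_l$ is a plane, and $q$ vanishes on three distinct lines in it. Consequently $q$ vanishes on all of $\mathcal V_l$.

Take two values $M=\mathrm{diag}(\delta_0,\delta_1)\,U\,\mathrm{diag}(1,t)$ and $M'=\mathrm{diag}(\delta_0',\delta_1')\,U\,\mathrm{diag}(1,t')$ with $t\ne t'$. Then

$$0=q(M+M')=(t'-t)(\delta_0\delta_1'-\delta_0'\delta_1),$$

so the two left diagonal factors are proportional. It follows that $\mathcal V_l=F_l\,\mathcal D$, where $\mathcal D$ is the space of diagonal matrices and $F_l$ is invertible with positive entries.

Therefore $\mathcal A$ is the span of $F_1\mathcal DF_2\mathcal D$. Since $F_2$ has no zero entry, $\mathcal DF_2\mathcal D$ contains all four matrix units. Hence $\dim\mathcal A=4$, which proves the claim. □

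## 6. Graphs with dotted lines

Lauritzen and Sadeghi [8] extend the route form of c-separation to graphs with further kinds of edges. We need their definition only for lines, arrows and dotted lines.

A *section* of a route is a maximal subroute made of lines, possibly a single node. It is a *collider* if the route has an arrowhead at one of its ends, and an arrowhead or a dotted line at the other. A route is *connecting* given $Z$ if $Z$ meets all its colliders and none of its other sections. A triplet $\langle X,Y|Z\rangle$ is represented if no connecting route joins $X$ to $Y$.

Let $G_k$ be the tree with edges

$$x\to d,\qquad d-c,\qquad c\cdots a_i\quad(i=1,\dots,k).$$

LEMMA 6.1. *Every strictly positive discrete distribution that is perfectly Markovian with respect to $G_k$ has*

$$k\le2\,(|\mathbf X_x|-1)(|\mathbf X_c|-1).$$

PROOF. Every route from $x$ to some $a_i$ contains a collider. Hence $x$ is independent of $a=(a_1,\dots,a_k)$.

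The nodes $x$ and $a_i$ are never colliders. It follows that each of the pairs $(x,c)$, $(d,a_i)$, $(a_i,a_j)$ is separated given all other nodes. On the other hand, the route $x\to d-c\cdots a_i$ is connecting given all nodes other than $x,a_i$.

By the Hammersley–Clifford theorem, after summing out $d$,

$$P(x,c,a)=w(x,c)\prod_if_i(c,a_i)\,g_i(a_i,x)$$

with positive factors. No $g_i$ has rank one, because $x$ and $a_i$ are dependent given the rest.

Fix a state $x_0$. For each $i$ there is a state $x_1\ne x_0$ such that $g_i(\cdot,x_0)/g_i(\cdot,x_1)$ is nonconstant. Put $q=|\mathbf X_c|$. It suffices to show that one state $x_1$ serves at most $2q-2$ indices. Suppose it serves $1,\dots,n$.

Fix a configuration $a^\circ$. For each $i\le n$, choose a state $a_i'$ such that

$$\beta_i=\frac{g_i(a_i',x_0)\,g_i(a_i^\circ,x_1)}{g_i(a_i',x_1)\,g_i(a_i^\circ,x_0)}\ne1,$$

and put $r_i(c)=f_i(c,a_i')/f_i(c,a_i^\circ)$.

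The ratio $P(x_1,a)/P(x_0,a)$ is constant in $a$. Evaluate it at the configurations obtained from $a^\circ$ by changing $a_i^\circ$ to $a_i'$ for $i\in I$. This gives positive functions $\alpha,\alpha'$ on $\mathbf X_c$ such that

$$\sum_c\alpha(c)\prod_{i\in I}r_i(c)=\sum_c\alpha'(c)\prod_{i\in I}\beta_ir_i(c)\qquad\text{for all }I\subset\{1,\dots,n\}. \tag{6.1}$$

Work in $\mathbb R^{q}\times\mathbb R^q$ with coordinatewise multiplication, and let $\rho_i=(r_i,\beta_ir_i)$. Let $\mathcal V_j$ be the span of the products $\prod_{i\in I}\rho_i$ with $I\subset\{1,\dots,j\}$. Then $\dim\mathcal V_0=1$ and $\mathcal V_j=\mathcal V_{j-1}+\rho_j\mathcal V_{j-1}$. By (6.1), all these spaces lie in the hyperplane orthogonal to $(\alpha,-\alpha')$.

If $n\ge2q-1$, then $\mathcal V_j=\mathcal V_{j-1}$ for some $j$. This space contains the unit and is invariant under multiplication by $\rho_j$. It therefore contains all powers of $\rho_j$, and so

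$$\beta_j^{\,m}=\frac{\sum_c\alpha(c)\,r_j(c)^m}{\sum_c\alpha'(c)\,r_j(c)^m}\qquad\text{for all }m\ge0 .$$

The right side stays between the minimum and the maximum of $\alpha/\alpha'$. Hence $\beta_j=1$, a contradiction. □

## 7. A Gaussian model that is not discrete

We first find a rule that holds for strictly positive discrete distributions and fails for a regular Gaussian one. We then add variables whose independency statements force strict positivity.

### 7.1. *A rule for strictly positive distributions*

Let $V=\{p_j,q_j;\ j\in\mathbb Z_3\}$. Let $N_0$ consist of $V$, a variable $x$, and one variable $d_v$ for each $v\in V$. Let $H_0$ be the undirected graph in which $V$ is complete, each $d_v$ is joined to $x$ and to $v$, and there are no other edges. For $j\in\mathbb Z_3$, partition $V$ into

$$W_j=\{p_j,q_j\},\qquad U_j=\{p_{j-1},q_{j+1}\},\qquad Z_j=\{q_{j-1},p_{j+1}\}.$$

The three sets $W_j$ partition $V$, and so do the three sets $U_j$.

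Let $L_0$ consist of the pairwise statements of $H_0$ and the three triplets $\langle x,U_j|Z_j\rangle$.

LEMMA 7.1. *Every strictly positive discrete distribution over $N_0$ that satisfies $L_0$ also satisfies $\langle x,V|\varnothing\rangle$.*

PROOF. Factorizing according to $H_0$ and summing out the $d_v$ gives $P(x,V)=F(V)\prod_{v\in V}g_v(x,v)$. Fix two states $x_0,x_1$. For $v\in V$ and $S\subset V$ put

$$\varphi_v=\frac{g_v(x_1,\cdot)}{g_v(x_0,\cdot)},\qquad\varphi_S=\prod_{v\in S}\varphi_v,\qquad o(S)=\log\frac{\max\varphi_S}{\min\varphi_S}.$$

The domain is a full product, so $o$ is additive: $o(S)=\sum_{v\in S}o(v)$.

Summing the identity $P(x_1,V)=P(x_0,V)\,\varphi_V$ over $W_j$ yields

$$\frac{P(x_1,U_j,Z_j)}{P(x_0,U_j,Z_j)}=\varphi_{U_j}\,\varphi_{Z_j}\,\mu(U_j,Z_j).$$

Here each value of $\mu$ is an average of all values of $\varphi_{W_j}$ with strictly positive weights.

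By $\langle x,U_j|Z_j\rangle$, the left side does not depend on $U_j$. Fix $Z_j$, and compare the configurations of $U_j$ that maximize and minimize $\varphi_{U_j}$. This shows that $e^{o(U_j)}$ is a ratio of two values of $\mu$. Therefore

$$o(U_j)\le o(W_j),\qquad\text{strictly if }o(W_j)>0 .$$

On summing over $j$, both sides give $o(V)$. Hence all $o(W_j)$ vanish and $\varphi_V$ is constant. As $x_0,x_1$ were arbitrary, $x$ is independent of $V$. □

The inequality used here is the elementary form of the contraction of positive kernels in the projective metric [2].

### 7.2. *A Gaussian distribution violating the rule*

LEMMA 7.2. *Some regular Gaussian distribution $\Gamma_0$ over $N_0$ satisfies $L_0$ but not $\langle x,V|\varnothing\rangle$.*

PROOF. Take orthonormal vectors $\varepsilon$, $\varepsilon_j$, $f_j$ $(j\in\mathbb Z_3)$, and define

$$e(p_j)=\varepsilon+\varepsilon_j+(\varepsilon_{j+1}-\varepsilon_{j-1}+f_j),\qquad e(q_j)=\varepsilon+\varepsilon_j-(\varepsilon_{j+1}-\varepsilon_{j-1}+f_j).$$

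These six vectors are linearly independent. Indeed, in a vanishing combination the $f_j$-coordinate forces equal coefficients at $e(p_j)$ and $e(q_j)$, and the three vectors $\varepsilon+\varepsilon_j$ are independent.

Let $\Gamma_0$ be given by the positive definite form

$$Q=Q_1+\sum_{v\in V}(d_v-x-v)^2,\qquad Q_1=x^2+\Big\|\sum_{v\in V}v\,e(v)-x\varepsilon\Big\|^2 .$$

Since $\langle e(v),\varepsilon\rangle=1$, the form $Q_1$ contains the term $-2xv$ for each $v$. This term cancels in $Q$. So $Q$ has cross terms only along edges of $H_0$, and the pairwise statements hold. The marginal on $xV$ has the form $Q_1$, so $x$ is not independent of $V$.

Fix $j$. The vector $r=\varepsilon-\varepsilon_j$ is orthogonal to $e(v)$ for all $v\in W_jU_j$. Let $\Pi$ be the orthogonal projection onto the complement of the span of $e(p_j)$ and $e(q_j)$. From

$$\varepsilon=\tfrac14\big(e(p_j)+e(q_j)\big)+\tfrac12r$$

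we get $\Pi\varepsilon=r/2$.

Minimizing $Q_1$ over $W_j$ amounts to applying $\Pi$ inside the norm. For $u\in U_j$, the resulting coefficient of $xu$ is

$$-2\langle\Pi e(u),\Pi\varepsilon\rangle=-\langle e(u),r\rangle=0 .$$

Hence $\langle x,U_j|Z_j\rangle$ holds. □

### 7.3. *Forcing positivity*

Let $Y,W,C,D,A_1,\dots,A_m$ be disjoint sets of variables, and let $A=A_1\cdots A_m$. Consider the following statements.

(a) $\langle C,D|A_i\rangle$ for all $i$.

(b) $\langle A_i,A\setminus A_i|CD\rangle$ for all $i$.

(c) $\langle W,C|DA\rangle$ and $\langle Y,DW|CA\rangle$.

(d) $\langle Y,A|\varnothing\rangle$.

Call a configuration *possible* if its marginal probability is positive.

LEMMA 7.3. *If a discrete distribution satisfies* (a)–(d)*, then any possible configurations $y$ of $Y$ and $w$ of $W$ are jointly possible.*

PROOF. Choose $d$ and $a=(a_1,\dots,a_m)$ such that $(w,d,a)$ is possible. By (d), the pair $(y,a)$ is possible, so some $(y,c,a)$ is possible.

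For each $i$, both $(c,a_i)$ and $(d,a_i)$ are possible. By (a), so is $(c,d,a_i)$. By (b), the configuration $(c,d,a)$ is possible.

The first statement of (c) now shows that $(w,c,d,a)$ is possible. The second shows that $(y,w,c,d,a)$ is possible. □

For $m=2$, the step using (a) and (b) is in substance the rule by which Studený [14] distinguished relational from probabilistic independence. The next lemma shows that, for large $m$, the statements (a)–(d) place no restriction on a Gaussian pair $(Y,W)$.

LEMMA 7.4. *Every centred regular Gaussian distribution over $YW$ is a marginal of a regular Gaussian distribution satisfying* (a)–(d) *for some $m$.*

PROOF. Let $\Sigma$ be the covariance matrix. Choose $\delta>0$ such that $\Sigma-\delta I$ is positive definite, and put $M=(\Sigma-\delta I)^{-1}$. Let $M_0$ be the block diagonal part of $M$ with respect to $Y$ and $W$. It is also positive definite.

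Choose $\eta>0$ small and then $m\ge2$ large, so that both

$$J=\frac{M-\eta M_0}{m-1}\qquad\text{and}\qquad K=\frac{m\eta M_0-M}{m-1}$$

are positive definite. They satisfy

$$K+J=\eta M_0,\qquad K+mJ=M .$$

Let $(C,D)$ be centred Gaussian with covariance $K^{-1}$, where $|C|=|Y|$ and $|D|=|W|$. Let each $A_i$ be the vector $(C,D)$ plus independent Gaussian noise with covariance $J^{-1}$. Then (b) holds. Given one $A_i$, the inverse covariance of $(C,D)$ is $K+J$. This matrix is block diagonal, so (a) holds.

Given all of $A$, the inverse covariance of $(C,D)$ is $M$. Define

$$(Y,W)=(C,D)-\mathbb E\big[(C,D)\mid A\big]+\zeta,$$

where $\zeta$ is independent Gaussian noise with covariance $\delta I$. This vector is independent of $A$, which gives (d). Its covariance is $M^{-1}+\delta I=\Sigma$.

Moreover, $Y$ is a function of $C$, $A$ and its own part of $\zeta$, and $W$ is a function of $D$, $A$ and the other part. This gives (c). Each step added nondegenerate noise, so the joint distribution is regular. □

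CONSEQUENCE 7.1. *There is a regular Gaussian distribution $\Gamma$ that does not satisfy $\langle x,V|\varnothing\rangle$, although every discrete distribution satisfying all independency statements of $\Gamma$ does.*

PROOF. For each $v\in N_0$, apply Lemma 7.4 to $\Gamma_0$ with $Y=\{v\}$ and $W=N_0\setminus v$, using new auxiliary variables each time. Join these thirteen extensions so that they are conditionally independent given $N_0$. The result is a regular Gaussian distribution $\Gamma$ with marginal $\Gamma_0$. It satisfies $L_0$ and all thirteen instances of (a)–(d).

Let $P$ be a discrete distribution satisfying these statements, and discard all states of probability zero. By Lemma 7.3, changing one coordinate of a possible configuration of $N_0$ gives another possible configuration. Hence the marginal of $P$ on $N_0$ is strictly positive, and Lemma 7.1 applies. □

## 8. Conclusions

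### 8.1. *Main results*

THEOREM 8.1 (prescribed domains). *Let $G$ be a hybrid graph, possibly with directed cycles, and let finite domains be prescribed for its nodes. A strictly positive perfectly Markovian distribution on these domains exists in each of the following cases.*

(i) *Every domain has at least sixteen states.*

(ii) *Every domain has at least two states, and no strong component of $G$ contains both a line and an arrow.*

*The graphical condition in* (ii) *cannot be dropped, even for reciprocal graphs.*

PROOF. Combine Consequences 4.1 and 3.1 with Lemma 2.1. The last claim is Lemma 5.1. □

THEOREM 8.2 (no uniform bound with dotted lines). *For every $q$ there is a tree made of lines, arrows and dotted lines that has no strictly positive perfectly Markovian distribution with at most $q$ states per node.*

PROOF. Apply Lemma 6.1 with $k=2(q-1)^2+1$. □

THEOREM 8.3 (a Gaussian model that is not discrete). *There is a regular Gaussian distribution over finitely many real variables whose independency model is not induced by any distribution with finite domains, whether strictly positive or not.*

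PROOF. This is immediate from Consequence 7.1. □

### 8.2. *Discussion*

Theorem 8.1(i) confirms the conjecture of [16] for general hybrid graphs, with Markovian distributions defined by moralization. It does so with domains whose size does not depend on the graph. Part (ii) contains the existence statement of [11] and extends it to all directed graphs with cycles. Both parts carry over to models with unobserved nodes, by taking marginals.

Lemma 4.1 also bears on the expressive power of CGs. Every hybrid graph model arises from a CG model by collecting the variables into groups of four. Lemma 5.1 shows that the resulting increase in the number of states cannot always be avoided.

Theorem 8.3 has a consequence for inference. A rule of conditional independence that is valid for all finite domains need not be valid for regular Gaussian distributions. Checking a rule on finite domains of every size therefore does not establish it even for the most regular continuous models.

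### 8.3. *Open questions*

We have not determined the least number of states that suffices for strictly positive representations of all hybrid graphs. Our results place it between three and sixteen.

The lower bounds for graphs in Sections 5 and 6 use strict positivity, and we do not claim them for distributions with zeros. For graphs with dotted lines we give no upper bound.

Theorem 8.3 allows zeros but concerns finite domains. On countably infinite domains the quantities $o(v)$ in Lemma 7.1 may be infinite, and the proof does not apply. The least number of variables in a Gaussian model that is not discrete is also left open.

## References

[1] Alon, N. Combinatorial Nullstellensatz. *Combin. Probab. Comput.* **8** (1999) 7–29.

[2] Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** (1957) 219–227.

[3] Ferradini, C., Gitton, V. and Vilasini, V. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171 (2025).

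[4] Forré, P. and Mooij, J. M. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775 (2017).

[5] Geiger, D. and Pearl, J. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** (1993) 2001–2021.

[6] Koster, J. T. A. Markov properties of nonrecursive causal models. *Ann. Statist.* **24** (1996) 2148–2177.

[7] Lauritzen, S. L. *Graphical Models.* Clarendon Press, Oxford 1996.

[8] Lauritzen, S. and Sadeghi, K. Unifying Markov properties for graphical models. *Ann. Statist.* **46** (2018) 2251–2278.

[9] Lněnička, R. and Matúš, F. On Gaussian conditional independence structures. *Kybernetika* **43** (2007) 327–342.

[10] Meek, C. Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence 11* 411–418. Morgan Kaufmann 1995.

[11] Peña, J. M. Faithfulness in chain graphs: the discrete case. *Int. J. Approx. Reasoning* **50** (2009) 1306–1313.

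[12] Šimeček, P. Gaussian representation of independence models over four random variables. *Proceedings of COMPSTAT* 2006.

[13] Spirtes, P. Directed cyclic graphical representations of feedback models. *Uncertainty in Artificial Intelligence 11* 491–498. Morgan Kaufmann 1995.

[14] Studený, M. Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes* B 377–396. Kluwer 1992.

[15] Studený, M. *Probabilistic Conditional Independence Structures.* Springer, London 2005.

[16] Studený, M. and Bouckaert, R. R. On chain graph models for description of conditional independence structures. *Ann. Statist.* **26** (1998) 1434–1495.
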